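# Descent direction method with line search under noise of at most linear growth: the exact gain condition for smooth nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method of Krejić, Lužanin, Ovcin and Stojkovska, a line search followed by stochastic approximation (SA), is analyzed for nonconvex functions that are bounded below and have a Lipschitz gradient. The directions are gradient related in conditional mean, and the $p$-th moment of their noise may grow like $\|x\|^q$, where $1<p\le2$ and $0\le q\le p$. The line search uses sufficient descent directions and function errors with bounded $p$-th moments. We characterize the predetermined gain sequences $\{a_k\}$ for which, on every such problem, the function values converge and the gradients tend to zero almost surely. For quadratically growing variance the condition is $\sum a_k=\infty$ and $(\sum_{j<k}a_j)(\sum_{j\ge k}a_j^2)\to0$. Gains of order $k^{-\alpha}$ are admissible exactly when $(2+q)/(2p+q)<\alpha\le1$. If the condition fails, even the negative gradient direction can miss the minimizer of a coercive function of two variables with a single stationary point.

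**Key words.** stochastic approximation, descent direction method, line search, state-dependent noise, Blum–Gladyshev condition, Hardy inequality

**AMS subject classification.** 90C15, 62L20, 90C26, 65K05

## 1 Introduction

This paper concerns the almost sure (a.s.) convergence of a two-phase method for the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1}$$

where $f$ is bounded below, has a Lipschitz gradient $g$, and need not be convex. The method sees only the observations

$$F(x)=f(x)+\xi(x),\qquad G(x)=g(x)+\varepsilon(x),$$

whose errors depend on $x$ and are not reduced by increasing the sample size.

The stochastic approximation (SA) method of Robbins and Monro [16] is

$$x_{k+1}=x_k-a_kG_k, \tag{2}$$

where $G_k=g(x_k)+\varepsilon_k(x_k)$. Its gains are usually required to satisfy

$$a_k>0,\qquad \sum_k a_k=\infty,\qquad\sum_k a_k^2<\infty. \tag{3}$$

The classical theory, which goes back to Blum [3] and Gladyshev [7], allows noise with

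$$E\|\varepsilon_k(x)\|^2\le c(1+\|x\|^2), \tag{4}$$

provided that the mean direction points towards the solution $x^*$.

Krejić, Lužanin, Ovcin and Stojkovska [10] proposed the Descent Stochastic Line Search (DSLS) method. It moves along general descent directions $d_k$, first with Armijo steps and later with SA gains. Their main result [10, Theorem 4.5] gives $x_k\to x^*$ a.s. under (3). It requires bounded errors, a switching threshold that depends on the error bound and on the Lipschitz constant, and the inequality

$$(x_k-x^*)^TE[d_k\mid\mathcal F_k]\le-c\|x_k-x^*\|, \tag{5}$$

where $\mathcal F_k$ denotes the past. Their analysis of the SA phase alone admits (4), but it also rests on (5). This inequality is restrictive. For $d_k=-G_k$ and unbiased noise, it forces $\|g(x_k)\|\ge c$ at every iterate other than $x^*$.

Results that dispense with (5) use other noise models. Bertsekas and Tsitsiklis [2] prove $g(x_k)\to0$ a.s. for gradient related directions when the variance is $O(1+\|g(x)\|^2)$. Liu and Yuan [12] treat (2) under the condition of Khaled and Richtárik [9], in which the variance is $O(1+f(x)-\inf f)$. The two-phase method of di Serafino, Krejić, Krklec Jerinkić and Viola [6] is analyzed for finite sums with bounded variance. Patel, Zhang and Tian [15] allow very general noise, but in that generality leave open the alternative $\|x_k\|\to\infty$. Condition (4) was revisited for convex problems by Alacaoglu, Malitsky and Wright [1]. For nonconvex problems under (4), Upadhyay, Fazla and Hashemi [18] obtain the optimal complexity $O(\epsilon^{-6})$ with a normalized momentum method. To our knowledge, the gains that guarantee a.s. convergence for nonconvex $f$ under (4) have not been determined, even for (2).

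We determine them here, for DSLS and for (2). Inequality (5) is replaced by the requirement that the mean direction be gradient related. The errors may be unbounded and the switching threshold is arbitrary. Under (4), convergence of $f(x_k)$ together with $g(x_k)\to0$ is guaranteed a.s. **if and only if**

$$\sum_k a_k=\infty\qquad\text{and}\qquad\Big(\sum_{j<k}a_j\Big)\Big(\sum_{j\ge k}a_j^2\Big)\to0. \tag{6}$$

The same condition is necessary and sufficient for $x_k\to x^*$ on the functions with bounded level sets and a single stationary point. More generally, we find the exact condition when the $p$-th moment of the noise is $O(1+\|x\|^q)$, with $1<p\le2$ and $0\le q\le p$. The gains are fixed in advance, but they need not be monotone or regular.

In particular, (3) is not sufficient under (4). The gains $(k+1)^{-0.602}$ used in the experiments of [10] can make (2) diverge under Gaussian noise satisfying (4). This does not contradict [10], because the example lies outside its hypotheses. On the positive side, the gains $a(k+1)^{-2/3}$, with $a$ small in terms of the problem constants, give $\min_{j\le k}\|g(x_j)\|=o(k^{-1/6})$ a.s. This is the exponent of [18], obtained without momentum or normalization.

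Section 2 introduces the gain condition and Section 3 states the algorithm. Sufficiency of the condition is proved in Section 4 and necessity in Section 5.

## 2 SA gains versus growth of the noise

Fix $1<p\le2$ and $0\le q\le p$. The letter $c$ denotes positive constants that may change from line to line, and $0^0=1$. For a deterministic sequence of positive gains put

$$t_k=1+\sum_{j<k}a_j,\qquad I_m=\{k:2^m\le t_k<2^{m+1}\},\qquad b_m=\sum_{k\in I_m}a_k^p\,t_k^{q/2},$$

where $k,m\ge0$. The condition that replaces (3) is the following.

**G** We have $\sum_k a_k=\infty$. In addition, $\sum_m b_m^{2/(2-q)}<\infty$ if $q<2$, and $b_m\to0$ if $q=2$.

The most common gains in practice are

$$a_k=\frac{a}{(k+1+A)^\alpha},\qquad a,\alpha>0,\quad A\ge0. \tag{7}$$

**Proposition 2.1**

(a) *Condition G implies $\sum a_k^p<\infty$. For $p=2$ and $q=0$ it is equivalent to (3).*

(b) *For $p=q=2$ it is equivalent to (6). If the gains are also nonincreasing, it is equivalent to $\sum a_k=\infty$ and $k^{2/3}a_k\to0$.*

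(c) *The gains (7) satisfy G if and only if $(2+q)/(2p+q)<\alpha\le1$.*

**Proof.** We may assume $\sum a_k=\infty$. Part (a) follows from $\sum_k a_k^p\le\sum_m2^{-mq/2}b_m$, which is an equality for $q=0$.

For (b), let $k\in I_m$. Then $t_k\sum_{j\ge k}a_j^2\le4\sup_{l\ge m}b_l$. If $k$ is the first index of $I_m$, then also $b_m\le2t_k\sum_{j\ge k}a_j^2$. This proves the first equivalence. For nonincreasing gains $t_k\sum_{j\ge k}a_j^2\ge k^2a_{2k}^3$, so (6) implies $a_k=o(k^{-2/3})$. Conversely, this bound makes the two factors in (6) $o(k^{1/3})$ and $o(k^{-1/3})$.

For (c), first let $\alpha<1$. Then $t_k\asymp k^{1-\alpha}$. For large $m$, both the number of indices in $I_m$ and their size are of order $k_m=2^{m/(1-\alpha)}$. Hence $b_m\asymp k_m^{1-\alpha p+(1-\alpha)q/2}$, and G holds exactly when this exponent is negative. For $\alpha=1$ we have $t_k=O(\log k)$, so $\sum b_m<\infty$. ∎

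Condition G enters the analysis through a weighted Hardy inequality. Such inequalities and their proof by dyadic blocks are classical, see Muckenhoupt [14] and Grosse-Erdmann [8]. For $N\in I_m$, let $\eta_N$ be the $\ell^{2/(2-q)}$ norm of $(b_l)_{l\ge m}$, understood as the supremum if $q=2$. Under G we have $\eta_N\to0$.

**Lemma 2.2** *If $\eta_N<\infty$, then for all $v_j\ge0$,*

$$\sum_{k\ge N}a_k^p\Big(\sum_{N\le j<k}a_jv_j\Big)^q\le16\,\eta_N\Big(\sum_{j\ge N}a_jv_j^2\Big)^{q/2}.$$

**Proof.** Let $v(t)=v_j$ on $[t_j,t_{j+1})$ for $j\ge N$, and $v=0$ elsewhere. Put $e_l=(\int_{2^l}^{2^{l+1}}v^2)^{1/2}$, so that $\|e\|_2^2=\sum_{j\ge N}a_jv_j^2$. For $k\in I_m$ the Cauchy–Schwarz inequality gives

$$\sum_{N\le j<k}a_jv_j\le\sum_{l\le m}2^{l/2}e_l\le t_k^{1/2}\bar e_m,\qquad\text{where }\ \bar e_m=\sum_{l\le m}2^{-(m-l)/2}e_l.$$

By Hölder's inequality, the left side of the claim is at most $\eta_N\|\bar e\|_2^q$. Young's convolution inequality gives $\|\bar e\|_2\le4\|e\|_2$. ∎

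## 3 The two-phase algorithm

We use Algorithm DSLS of [10] with two features of the implementation in [10, Section 5]. The number of trial steps is limited, and the function observation at an accepted point is kept for the next comparison.

**Algorithm DSLS**

Input: $x_0\in\mathbb R^n$, $c_1\in(0,1)$, $C,\underline\delta>0$, an integer $J\ge1$ and positive gains $\{a_k\}$. Observe $F_0=F(x_0)$ and start with $k=0$ in phase 1.

**Step 1** Observe $G_k$ and choose a direction $d_k$.

**Step 2** In phase 1, if $\|G_k\|\ge C$, test at most $J$ step sizes $\lambda\ge\underline\delta$ for the inequality

$$F(x_k+\lambda d_k)\le F_k+c_1\lambda G_k^Td_k. \tag{8}$$

If one of them passes, set $x_{k+1}=x_k+\lambda d_k$, store the left side of (8) as $F_{k+1}$, and go to Step 4.

**Step 3** Enter phase 2, or remain in it, and set $x_{k+1}=x_k+a_kd_k$.

**Step 4** Increase $k$ by one and return to Step 1.

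Let $\mathcal F_k$ be the $\sigma$-algebra generated by all observations and choices made before iteration $k$. Let $\tau$ be the first iteration that begins in phase 2. It is a stopping time, and

$$x_{k+1}=x_k+a_kd_k\qquad\text{for }k\ge\tau. \tag{9}$$

## 4 Convergence results

We first study (9) for an arbitrary a.s. finite stopping time $\tau$. The result therefore also covers (2), and any other version of the first phase that terminates. Write

$$f_*=\inf f,\qquad g_k=g(x_k),\qquad \bar d_k=E[d_k\mid\mathcal F_k],\qquad w_k=d_k-\bar d_k.$$

All constants below are positive and deterministic. Assumptions B2 and B3 are required a.s. on $\{k\ge\tau\}$.

**B1** We have $f_*>-\infty$ and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$.

**B2** The mean direction satisfies $g_k^T\bar d_k\le-\mu\|g_k\|^2$ and $\|\bar d_k\|\le\Lambda\|g_k\|$.

**B3** The noise in the direction satisfies

$$E[\|w_k\|^p\mid\mathcal F_k]\le c_0\big(1+\|x_k\|^q+(f(x_k)-f_*)^{p/2}\big).$$

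For example, let $d_k=-H_kG_k$, where $H_k$ is any symmetric $\mathcal F_k$-measurable matrix with eigenvalues in $[\mu,\Lambda]$, such as a safeguarded quasi-Newton matrix. Then B2 and B3 hold if the gradient noise has conditional mean zero and satisfies a bound of the form B3.

We will use the standard consequence of B1 that $\|g(x)\|^2\le2L(f(x)-f_*)$. It shows that the noise models of [2, 9, 12], as well as bounded noise, belong to the case $p=2$, $q=0$. In that case G is just (3). Condition (4) belongs to the case $p=q=2$.

Two classical theorems are needed.

**Theorem 4.1**

(a) [17] *Let $U_k,\gamma_k\ge0$ be adapted, with $E[U_{k+1}\mid\mathcal F_k]\le U_k+\gamma_k$. Then $U_k$ has a finite limit a.s. on $\{\sum\gamma_k<\infty\}$.*

(b) [5] *Let $X_k$ be $\mathcal F_{k+1}$-measurable random vectors with $E[X_k\mid\mathcal F_k]=0$, and let $1\le p\le2$. Then $\sum X_k$ converges a.s. on $\{\sum E[\|X_k\|^p\mid\mathcal F_k]<\infty\}$.*

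For $p<2$ the values $f(x_k)$ need not be integrable, so we work with their power $p/2$. Moments of this order are also used for heavy-tailed noise in [13].

**Lemma 4.2** *Assume B1. Let $s>0$ and $V(x)=(f(x)-f_*+s)^{p/2}$. Then for all $x,h$,*

$$V(x+h)\le V(x)+\nabla V(x)^Th+5L^{p/2}\|h\|^p.$$

**Proof.** Put $D=f(x)-f_*+s$ and $H=L\|h\|^2$. By B1,

$$V(x+h)\le\big(D+g(x)^Th+H/2\big)^{p/2},\qquad|g(x)^Th|\le\sqrt{2DH}.$$

If $H\le D$, concavity of $u\mapsto u^{p/2}$ gives

$$V(x+h)-V(x)-\nabla V(x)^Th\le D^{p/2-1}H\le H^{p/2}.$$

If $H>D$, then $V(x+h)\le3H^{p/2}$ and $|\nabla V(x)^Th|\le\sqrt2\,D^{(p-1)/2}H^{1/2}\le2H^{p/2}$. The claim follows in both cases. ∎

The difficulty in the next proof is a feedback loop. The noise raises $f$, the subsequent descent can carry the iterate further from the origin, and this permits more noise. Lemma 2.2 shows that the loop is eventually a contraction.

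**Theorem 4.3** *Let $\{x_k\}$ satisfy (9) with an a.s. finite stopping time $\tau$, and assume B1–B3 and G. Then, a.s., $f(x_k)$ has a finite limit and*

$$g_k\to0,\qquad\sum_k a_k\|g_k\|^2<\infty,\qquad\min_{j\le k}\|g_j\|^2=o(1/t_k). \tag{10}$$

*For $p=q=2$, the requirement $b_m\to0$ can be relaxed to $\limsup b_m<b_*$, where $b_*>0$ depends only on $L,\mu,\Lambda,c_0$.*

**Proof.** Under either hypothesis, the proof of Proposition 2.1(a) shows that $r_N=\sum_{k\ge N}a_k^p\to0$. Take $N$ so large that $a_k\le\mu/(L\Lambda^2)$ for $k\ge N$. Fix $R\ge1$ and condition on the $\mathcal F_N$-measurable event $\{\tau\le N,\ \|x_N\|\le R\}$, assumed to have positive probability. Countably many such events, with $N$ as large as we wish, cover a set of probability one. It is therefore enough to prove the claims under this conditioning.

For $k\ge N$ define

$$D_k=\sum_{N\le j<k}a_j\|g_j\|^2,\qquad M_k=\sum_{N\le j<k}a_jw_j,\qquad\gamma_k=a_k^pE[\|w_k\|^p\mid\mathcal F_k],$$

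$$V_k=\Big(1+f(x_k)-f_*+\frac\mu2D_k\Big)^{p/2},\qquad W_k=(1+\|M_k\|^2)^{p/2}.$$

Since $q\le p$ and $f$ grows at most quadratically, induction gives $E\|x_k\|^p<\infty$. Thus $\Gamma_l=E\sum_{N\le k<l}\gamma_k$ is finite for every $l$.

By B1, B2 and the choice of $N$,

$$f(x_k+a_k\bar d_k)\le f(x_k)-\frac\mu2a_k\|g_k\|^2.$$

Apply Lemma 4.2 at the point $x_k+a_k\bar d_k$, with $h=a_kw_k$ and $s=1+\mu D_{k+1}/2$. The point and $s$ are $\mathcal F_k$-measurable, so the linear term has conditional mean zero. Hence

$$E[V_{k+1}\mid\mathcal F_k]\le V_k+5L^{p/2}\gamma_k. \tag{11}$$

The same lemma for the function $\|x\|^2$ gives $E[W_{k+1}\mid\mathcal F_k]\le W_k+10\gamma_k$. Consequently,

$$EV_k+EW_k\le c\,(EV_N+\Gamma_l),\qquad N\le k\le l. \tag{12}$$

Next, $\|x_k\|\le R+\|M_k\|+\Lambda\sum_{N\le j<k}a_j\|g_j\|$ and $\|M_k\|^q\le W_k$. Assumption B3 therefore yields

$$\gamma_k\le c\,a_k^p\Big[R^q+V_k+W_k+\Big(\sum_{N\le j<k}a_j\|g_j\|\Big)^q\Big]. \tag{13}$$

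Use Lemma 2.2 on each sample path, with $v_j=\|g_j\|$ for $j<l$ and $v_j=0$ otherwise. Since $V_l\ge1$ and $q\le p$,

$$\sum_{N\le k<l}a_k^p\Big(\sum_{N\le j<k}a_j\|g_j\|\Big)^q\le16\eta_ND_l^{q/2}\le c\,\eta_NV_l.$$

Summing (13), taking expectations and using (12), we obtain

$$\Gamma_l\le c_*(r_N+\eta_N)\,(R^q+EV_N+\Gamma_l), \tag{14}$$

where $c_*$ depends only on $p,q,L,\mu,\Lambda,c_0$.

Put $b_*=1/(2c_*)$. Under either hypothesis, $c_*(r_N+\eta_N)\le1/2$ for all large $N$, independently of $R$. For such $N$, (14) gives $\Gamma_l\le R^q+EV_N$ for every $l$. Hence $\sum\gamma_k<\infty$ a.s.

By (11) and Theorem 4.1, both $V_k$ and $M_k$ converge a.s. The nondecreasing sequence $D_k$ is then bounded. So it converges, and $f(x_k)$ converges as well. For $i<k$ we have

$$(t_k-t_i)\min_{j\le k}\|g_j\|^2\le\sum_{j\ge i}a_j\|g_j\|^2.$$

Letting $k\to\infty$ and then $i\to\infty$ proves the rate in (10).

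It remains to prove $g_k\to0$, for which we use the crossing argument familiar from [2]. Since $\sum a_k=\infty$, we have $\liminf\|g_k\|=0$. Suppose that $\|g_k\|\ge2\epsilon>0$ for infinitely many $k$. For such a $k$, let $k'>k$ be the first index with $\|g_{k'}\|\le\epsilon$. Then

$$\epsilon\le L\|x_{k'}-x_k\|\le\frac{L\Lambda}{\epsilon}\sum_{j\ge k}a_j\|g_j\|^2+L\|M_{k'}-M_k\|.$$

The right side tends to zero, a contradiction. ∎

For the line search we need one more assumption. It follows from assumptions A7–A9 of [10].

**B4** Given the past, the error $\xi$ of each function observation has $p$-th absolute moment at most $c_0$. In phase 1, $G_k^Td_k\le-c_2$ whenever $\|G_k\|\ge C$.

For $d_k=-H_kG_k$ as above, the second requirement holds with $c_2=\mu C^2$.

**Theorem 4.4** *Under B1 and B4, the first phase of Algorithm DSLS is a.s. finite, for every choice of the input parameters.*

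**Proof.** Put $\kappa=c_1\underline\delta c_2$. If the first phase never ends, (8) gives $F_{k+1}\le F_0-(k+1)\kappa$ for all $k$. Since $f\ge f_*$, for every large $k$ one of the at most $J$ function errors of iteration $k$ then exceeds $k\kappa/2$ in absolute value. By Markov's inequality, the probability of such an error in iteration $k$ is $O(k^{-p})$. By the Borel–Cantelli lemma, a.s. only finitely many of them occur. ∎

The main theorem combines these results with the examples of Section 5.

**Theorem 4.5** *Let $1<p\le2$ and $0\le q\le p$. Fix the parameters $c_1,C,\underline\delta,J$ and a deterministic sequence of positive gains. The following statements about Algorithm DSLS are equivalent.*

(i) *The gains satisfy G.*

(ii) *Whenever B1–B4 hold, and from every starting point, a.s. $f(x_k)$ has a finite limit and $g_k\to0$.*

(iii) *Whenever B1–B4 hold and $f$ has bounded level sets and a single stationary point $x^*$, we have $x_k\to x^*$ a.s. from every starting point.*

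(iv) *Statement (iii) holds in the special case $n=2$, $d_k=-G_k$, $\xi=0$.*

*Under (i) and B1–B4, all of (10) holds a.s.*

**Proof.** Theorems 4.3 and 4.4 show that (i) implies (ii) and (10). In the setting of (iii), statement (ii) makes the iterates bounded and all their limit points stationary. Thus (ii) implies (iii), which contains (iv). Theorem 5.2 below shows that (iv) implies (i). ∎

**Corollary 4.6** *Assume B1–B4 with $p=q=2$, and use the gains (7) with $\alpha=2/3$ and $9a^3\ln2<b_*$. Then a.s. $g_k\to0$ and $\min_{j\le k}\|g_j\|=o(k^{-1/6})$.*

**Proof.** Here $t_k\sim3ak^{1/3}$ and $a_k^2t_k\sim3a^3/k$. The ratio of the last and first indices of $I_m$ tends to $8$, so $b_m\to9a^3\ln2$. Apply Theorem 4.4 and the last assertion of Theorem 4.3. ∎

## 5 Counterexamples

Call a function on $\mathbb R^2$ *regular* if it has a bounded Lipschitz gradient, bounded level sets and exactly one stationary point. That point is then its global minimizer.

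In the two main examples, noise of mean zero drives the iterates uphill on a regular function. The idea that state-dependent noise can produce directed motion comes from the ratchets of Büttiker [4] and Landauer [11]. The example in Section 5.2 is modelled on their mechanism.

Fix a smooth convex function $\theta$ with $\theta(u)=0$ for $u\le-1$ and $\theta(u)=u$ for $u\ge1$. The following lemma turns a ratchet into a regular function.

**Lemma 5.1** *Let $f_1(z,s)$ have a bounded Lipschitz gradient that never vanishes. Suppose that $\partial_sf_1\ge0$ everywhere and $f_1\le0$ for $s\le0$. Let $\omega\ge0$ be a coercive function on $\mathbb R$ with a bounded Lipschitz derivative and exactly one stationary point. Let $\phi$ be smooth, with $\phi'$ and $\phi''$ bounded. Put*

$$f_2(z,s)=\omega(z)+\sqrt{1+s^2},\qquad\hat f=f_2+\theta(f_1-f_2).$$

*Then $f(z,y)=\hat f(z,y+\phi(z))$ is regular, and $\nabla\hat f=\nabla f_1$ wherever $f_1-f_2\ge1$.*

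**Proof.** We have $\nabla\hat f=\lambda\nabla f_1+(1-\lambda)\nabla f_2$ with $\lambda=\theta'(f_1-f_2)\in[0,1]$. This gives the last claim and shows that $\nabla\hat f$ is bounded and Lipschitz. Since $\hat f\ge f_2$, the level sets are bounded.

For $s\le0$ we have $f_1-f_2\le-1$. So $\nabla\hat f=\nabla f_2$ there, and this vanishes at exactly one point. For $s>0$, either $\lambda<1$ and $\partial_s\hat f>0$, or $\lambda=1$ and $\nabla\hat f=\nabla f_1\ne0$. Hence $\hat f$ is regular. The substitution $s=y+\phi(z)$ is a bi-Lipschitz diffeomorphism with bounded second derivatives, so it preserves regularity. ∎

### 5.1 Arbitrary gain sequences

**Theorem 5.2** *Suppose that G fails, and let $C>0$. There exist a regular $f$, a point $x_0$, and noise fields $\varepsilon_k$, independent for different $k$, such that*

$$E\varepsilon_k(x)=0,\qquad E\|\varepsilon_k(x)\|^p\le c(1+\|x\|^q)\qquad\text{for all }k,x,$$

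*and the following holds. We have $\|G_0\|<C$, so that DSLS with $d_k=-G_k$ coincides with (2), and with positive probability $x_k$ does not converge to $x^*$.*

*If $\sum a_k=\infty$ and $\sum a_k^p<\infty$, a suitable choice of $x_0$ makes the probability that $f(x_k)\to\infty$ arbitrarily close to one.*

**Proof.** Two cases are settled by $f(x)=\frac C2\sqrt{1+\|x\|^2}$. If $\sum a_k<\infty$, take no noise and $\|x_0\|>C\sum a_k$.

If $\sum a_k^p=\infty$, take $\varepsilon_0=0$. For $k\ge1$ let $\varepsilon_k$ equal each of $\pm(1/a_k,0)$ with probability $\frac12\min(1,a_k^p)$, and zero otherwise. Whatever $x_k$ is, at least one of the two signs gives $\|x_{k+1}\|\ge1$. By the conditional Borel–Cantelli lemma, $\|x_k\|\ge1$ infinitely often a.s.

From now on, $\sum a_k=\infty$ and $\sum a_k^p<\infty$. In particular, the gains are bounded.

*Step 1: weights.* If $q<2$, put $e_m=\min(1,b_m^{1/(2-q)})$ and $\delta=1$. If $q=2$, choose $\delta>0$ with $b_m\ge\delta$ infinitely often. Put $e_m=1$ for these $m$ and $e_m=0$ for the others. In both cases, reset $e_m$ to zero for $m<m_0$, where $m_0\ge1$ satisfies $\sum_{m\ge m_0}2^{-m/2}<C$. Since G fails,

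$$0\le e_m\le1,\qquad\sum_m e_m^2=\infty,\qquad\delta e_m^2\le b_me_m^q. \tag{15}$$

For $k\in I_m$ define

$$\pi_k=\frac{e_m^2}{24}\cdot\frac{a_k^pt_k^{q/2}}{b_m},$$

and put $\Pi_k=\sum_{j<k}\pi_j$. Then $\sum_{k\in I_m}\pi_k=e_m^2/24$ for every $m$. Also $\pi_0=0$ and $\Pi_k\to\infty$.

*Step 2: the first coordinate.* For $t\ge1$ let

$$v(t)=\sum_m e_m\frac{2^{m/2}}{2^m+t}.$$

Define $v_k=v(t_k)$, $z_0=v_0$ and $z_{k+1}=z_k+a_kv_k$. The function $v$ is positive and decreasing, $tv(t)$ is increasing, and $v_0<C$. It follows that $z_k\to\infty$ and

$$v_{k+1}\le v_k\le(1+a_k)v_{k+1}. \tag{16}$$

For $k\in I_m$ we have $z_k\ge t_kv_k\ge e_m\sqrt{t_k}/3$. Together with (15), this gives

$$\pi_k\le c\,a_k^pz_k^q. \tag{17}$$

For $2^m\le t\le2^{m+1}$, the definition of $v$ gives

$$\frac{e_m}3\le2^{m/2}v(t)\le\sum_l2^{-|m-l|/2}e_l. \tag{18}$$

By the Cauchy–Schwarz inequality, the integral of $v^2$ over this interval lies between $e_m^2/9$ and $6\sum_l2^{-|m-l|/2}e_l^2$. By (16) and the boundedness of the gains, $a_jv_j^2$ is comparable to $\int_{t_j}^{t_{j+1}}v^2$, uniformly in $j$. Summing and using $e_l\le1$, we obtain $\sum a_jv_j^2=\infty$ and, for $k\in I_m$,

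$$\sum_{j<k}a_jv_j^2\le c\Big(1+\sum_{l<m}e_l^2\Big)\le c(1+\Pi_k). \tag{19}$$

*Step 3: the shear.* We claim that every interval $T$ of length $2$ satisfies

$$\sum_{j:\,z_j\in T}\pi_j\le\frac13. \tag{20}$$

Let $j\in I_l$ and $k\in I_m$ be the first and last indices in this sum. By (18),

$$2\ge z_k-z_j\ge\int_{t_j}^{t_k}v\ge\frac13\sum_{l<i<m}e_i^2.$$

Hence $\sum_{l\le i\le m}e_i^2\le8$, which proves (20).

Define $\phi(z)=\sum_j\pi_j\theta'(z-z_j)$. The sum is locally finite, so $\phi$ is smooth. By (20), $\phi'$ and $\phi''$ are bounded, and

$$|\phi(z_k)-\Pi_k|\le\frac13\qquad\text{for all }k. \tag{21}$$

*Step 4: the objective.* On $[z_0,\infty)$ let $\tilde v$ be the piecewise linear function with $\tilde v(z_k)=v_k$. For $z<z_0$ put $\tilde v(z)=v_0\exp(z-z_0)$. This function is positive and bounded, and it is Lipschitz by (16). Let $h(z)=-\int_{-\infty}^z\tilde v$.

Define $\omega$ by $\omega(0)=0$, with $\omega'(z)=\max(z,-1)$ for $z\le z_0$ and $\omega'=\tilde v$ on $[z_0,\infty)$. The integral of $\tilde v$ over $[z_j,z_{j+1}]$ lies between $a_jv_j^2/2$ and $a_jv_j^2$. Hence $\omega$ is coercive and meets the requirements of Lemma 5.1. By (19), there is a constant $K>0$ with

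$$\omega(z_k)-h(z_k)\le K(1+\Pi_k)\qquad\text{for all }k. \tag{22}$$

Choose a smooth nondecreasing $\psi$ with $\psi(s+1)=\psi(s)+1$ and $\psi=0$ on $[-1/3,1/3]$. The function

$$f_1(z,s)=h(z)+(2K+1)\psi(s)$$

satisfies the hypotheses of Lemma 5.1, because $h<0$ and $h'<0$. Let $f$ be the resulting regular function.

*Step 5: the noise and the iterates.* Let $\beta_k$ be independent Bernoulli variables with means $\pi_k$, and let $S_k=\sum_{j<k}\beta_j$. Put

$$\varepsilon_k(z,y)=\Big(0,\ \frac{\pi_k-\beta_k}{a_k}\,\mathbf 1_{\{z\ge z_k\}}\Big).$$

This noise has mean zero. Since $E|\beta_k-\pi_k|^p\le2\pi_k$, the required moment bound follows from (17).

Start from $x_0=(z_0,y_0)$, where $y_0$ is a positive integer, and consider the points

$$\tilde x_k=(z_k,\ y_0+S_k-\Pi_k).$$

By (21), the coordinate $s=y+\phi(z)$ of $\tilde x_k$ is within $1/3$ of the integer $y_0+S_k$. At this point, therefore, $\psi(s)=y_0+S_k$ and $\psi'(s)=0$. By (22),

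$$f_1-f_2\ge2K\big(y_0+S_k-\Pi_k/2\big)-K-2. \tag{23}$$

The strong law of large numbers gives $S_k/\Pi_k\to1$ a.s., so $\inf_k(S_k-\Pi_k/2)$ is a.s. finite. Thus the right side of (23) is at least $1$ for all $k$, with probability tending to one as $y_0\to\infty$.

On that event, Lemma 5.1 gives $g(\tilde x_k)=(-v_k,0)$ for all $k$. In particular $\|G_0\|=v_0<C$, and $G_0$ is deterministic. Moreover,

$$\tilde x_k-a_k\big(g(\tilde x_k)+\varepsilon_k(\tilde x_k)\big)=\tilde x_{k+1}.$$

By induction $x_k=\tilde x_k$ for all $k$. Since $z_k\to\infty$ and $f$ has bounded level sets, $f(x_k)\to\infty$. ∎

### 5.2 Gaussian noise

The noise in Theorem 5.2 has rare large values, and its law depends on $k$. For the gains (7) under condition (4), neither feature is responsible for the threshold $2/3$.

**Theorem 5.3** *There exist a regular $f\in C^\infty(\mathbb R^2)$, a smooth function $\chi:\mathbb R\to[0,1]$ and a point $x_0$ with the following property. Let the gains be (7), and let*

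$$\varepsilon_k(z,y)=\big(\sigma z\chi(z)\zeta_k,\ 0\big),$$

*where $\sigma>0$ and the $\zeta_k$ are independent standard normal variables. Suppose that $1/2<\alpha<2/3$, or that $\alpha=2/3$ and $\sigma^2a^3$ exceeds an absolute constant. Then the iterates (2) satisfy $f(x_k)\to\infty$ with positive probability.*

**Proof.** Take a smooth, nonzero, $2\pi$-periodic $\chi$ with values in $[0,1]$ that vanishes wherever $\sin z>-1/2$. Choose $K$ so that $K\chi^2$ has mean value $19$. Let $u$ be the periodic function with $u'=K\chi^2-19$ and $\max u=0$. Apply Lemma 5.1 with

$$f_1(z,s)=2s+u(z),\qquad\omega(z)=\sqrt{1+z^2},\qquad\phi(z)=9z.$$

For $z,s\ge0$ we have $f_1-f_2\ge y+8z-2+\min u$. Wherever $f_1-f_2\ge1$, the gradient of $f$ is $(K\chi(z)^2-1,\,2)$.

Choose $y_0=1-\min u$ and $z_0\ge1$ with $\chi(z_0)>0$. Define $y_k=y_0-2(t_k-1)$ and

$$z_{k+1}=z_k+a_k\big(1-K\chi(z_k)^2\big)-\rho_k\zeta_k,\qquad\rho_k=a_k\sigma z_k\chi(z_k).$$

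If $z_k\ge t_k/4$, then $f_1-f_2\ge1$ at the point corresponding to $(z_k,y_k)$. So on the event that $z_k\ge t_k/4$ for all $k$, the points $(z_k,y_k)$ are the iterates (2), and $f(x_k)\to\infty$. We show that this event has positive probability.

Let $N$ be large. Whenever $\rho_k\ne0$, the conditional law of $z_{k+1}$ has a positive density on $\mathbb R$. Hence, with positive probability, $z_k\ge t_k$ and $\chi(z_k)>0$ for all $k<N$, and $t_N\le z_N\le2t_N$. Condition on this event. Let $\nu$ be the first $k\ge N$ with $z_k\notin[t_k/4,3t_k]$.

The function $\Phi(z)=2z+\sin z$ satisfies $1\le\Phi'\le3$ and $|\Phi''|,|\Phi'''|\le1$. Also $\Phi''\ge1/2$ wherever $\chi>0$. For $N\le k<\nu$, Taylor's formula gives

$$E[\Phi(z_{k+1})-\Phi(z_k)\mid\mathcal F_k]\ge a_k\big(1-3K\chi(z_k)^2\big)+\frac{\rho_k^2}4-c(a_k^2+\rho_k^3). \tag{24}$$

Here $\rho_k\le3\sigma a_kt_k\to0$, because $\alpha>1/2$. Furthermore, $a_kt_k^2$ tends to infinity if $\alpha<2/3$ and to $9a^3$ if $\alpha=2/3$. By the hypothesis we may thus assume that $\sigma^2a_kt_k^2\ge384K$ for $k\ge N$. This gives $\rho_k^2/8\ge3Ka_k\chi(z_k)^2$. For large $N$, the right side of (24) is therefore at least $3a_k/4$. We also have $E[z_{k+1}-z_k\mid\mathcal F_k]\le a_k$.

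Let $X_k$ denote the martingale increments of either $z_k$ or $\Phi(z_k)$, set to zero for $k\ge\nu$. Their conditional variances are at most $ca_k^2t_k^2$. By Kolmogorov's maximal inequality for martingales, with probability at least $1-c\sum_{k\ge N}a_k^2>0$, all partial sums of both series $\sum_{k\ge N}X_k/t_k$ are at most $1/8$ in absolute value. Summation by parts then gives $|\sum_{N\le j<k}X_j|\le t_k/4$.

On this event, for every finite $k$ with $N\le k\le\nu$,

$$z_k\le2t_N+(t_k-t_N)+\frac{t_k}4<3t_k,$$

$$2z_k\ge\Phi(z_k)-1\ge2t_N-2+\frac34(t_k-t_N)-\frac{t_k}4\ge\frac{t_k}2,$$

provided that $t_N\ge2$. Hence $\nu=\infty$, as required. ∎

Finally, for $q>p$ no sequence of the form (7) guarantees convergence of (2). Take $f(x)=\sqrt{1+x^2}$ on $\mathbb R$ and $\varepsilon_k(x)=\pm|x|^{q/p}$ with equal probabilities. Then

$$|x_{k+1}|\ge a_k|x_k|^{q/p}-|x_k|-a_k.$$

If $|x_0|$ is large, induction gives $|x_k|\ge2^k|x_0|$ for all $k$.
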